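\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\trueR}{\theta_\star}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Abdt}{\mathcal{D}}
\newcommand{\mvee}{\mathrm{MVEE}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Mistake Bound for\\ Repeated Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repeated Inverse Reinforcement Learning, an agent acts for a human in a sequence of tasks and is corrected whenever it falls more than $\epsilon$ short of optimal. Amin, Jiang and Singh proved that their ellipsoid algorithm needs $O(d^2\log(d/\epsilon))$ corrections in dimension $d$. We give a short proof for the same algorithm that works directly from the definition of a minimum-volume enclosing ellipsoid. It quotes no volume-reduction lemma, never finds the center or the axes of an ellipsoid, and sharpens the bound to $2d(d+1)\log(4/\epsilon)$.
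\end{abstract}

\section{Introduction}

An agent that works for a human must respect preferences that were never written down. \citet{amin2017} asked how many corrections such an agent needs when the preferences stay fixed and the tasks are chosen by an adversary. Their main result (their Theorem~2) is that an agent running the ellipsoid method makes $O(d^2\log(d/\epsilon))$ mistakes, however many tasks it faces.

Their proof imports its key step, that a central cut shrinks the enclosing ellipsoid, from linear programming. The usual proofs of that step fit an ellipsoid around a half-ball, check the fit by a quadratic identity, and estimate the product of the axes. We observe that nothing has to be fitted. Hold the pole of a unit half-ball fixed and pull its flat face back by a distance $s$. The volume grows by the factor $1+s$, yet no squared norm grows by more than $s^2$. The gain is of first order and the cost of second order, which is all the theorem needs.

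This paper contains: (1) a self-contained proof of the theorem, for the original algorithm, built on this observation; (2) the removal of $d$ from inside the logarithm, which comes from shortening the other half of the argument; and (3) as a complement, a counting proof of the optimal $O(d\log(1/\epsilon))$ bound for an inefficient agent, obtained by stripping down the voting rule of \citet{dewasurendra2026}.

\section{Problem setup}

We use the \textbf{linear bandit setting} of \citet{amin2017}. The human's reward $\trueR$ is an unknown point of a known convex body $\Theta_0\subseteq[-1,1]^d$; the original theorem takes $\Theta_0=[-1,1]^d$. There is a finite action set $\Abdt$. In round $t$, nature presents a task $(X_t,R_t)$, which may depend on the whole history. It consists of a task reward $R_t\in\RR^d$ and a feature vector $x_t^a\in\RR^d$ with $\|x_t^a\|_1\le1$ for each $a\in\Abdt$. Action $a$ is worth $(\trueR+R_t)^\top x_t^a$, and $a_t^\star$ denotes a best action. The agent plays $a_t$ and loses
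\[
l_t=(\trueR+R_t)^\top v_t,\qquad\text{where}\quad v_t:=x_t^{a_t^\star}-x_t^{a_t},\quad \|v_t\|_1\le2 .
\]
The round is \textbf{a mistake} if $l_t>\epsilon$, and only then is $a_t^\star$ shown to the agent.

\paragraph{Markov Decision Processes (MDPs)}
For tasks that are discounted MDPs on a finite state space $\Scal$, take $d=|\Scal|$, let $\Abdt$ be the set of deterministic policies, and let $x_t^\pi$ be the normalized state occupancy of $\pi$ in task $t$. This is a probability vector, and its inner product with the reward is the normalized value of $\pi$. The bounds below therefore cover MDPs.

\section{The ellipsoid algorithm}\label{sec:ellipsoid}

An \emph{ellipsoid} is the image of the closed Euclidean unit ball under an invertible affine map. We write $\mvee(S)$ for the ellipsoid of least volume containing a convex body $S$, and $\log$ for the natural logarithm. Algorithm~\ref{alg:ellipsoid} is Algorithm~1 of \citet{amin2017}.\footnote{Their pseudocode omits $R_t$ from the greedy step. This is a misprint: their proof uses greediness with respect to $c_t+R_t$, as does their Algorithm~2.}

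\begin{algorithm}[ht]
\caption{Ellipsoid algorithm \citep{amin2017}}
\label{alg:ellipsoid}
\begin{algorithmic}[1]
\STATE $\Theta_1\leftarrow\mvee(\Theta_0)$.
\FOR{$t=1,2,\ldots$}
\STATE Receive $(X_t,R_t)$. With $c_t$ the center of $\Theta_t$, play any $a_t\in\arg\max_{a\in\Abdt}\,(c_t+R_t)^\top x_t^a$.
\STATE After a mistake, $\Theta_{t+1}\leftarrow\mvee(\{\theta\in\Theta_t:(\theta-c_t)^\top v_t\ge0\})$. Otherwise $\Theta_{t+1}\leftarrow\Theta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $0<\epsilon\le4$.\footnote{For $\epsilon>4$, the same proof with $G$ the identity shows that there are no mistakes.} On every sequence of tasks, Algorithm~\ref{alg:ellipsoid} makes at most $2d(d+1)\log(4/\epsilon)$ mistakes.
\end{theorem}

We use minimality in the following form. If an invertible affine map $F$ sends $S$ into an ellipsoid $B$, then the ellipsoid $F^{-1}(B)$ contains $S$, so
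\begin{equation}\label{eq:min}
\vol(\mvee(S))\le\vol(B)\,/\,|\det F| .
\end{equation}
The proof applies this to two maps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Each mistake shrinks the ellipsoid.} At a mistake $v_t\ne0$. Affine changes of coordinates preserve ellipsoids and volume ratios, so for this step we may take $\Theta_t$ to be the unit ball and the retained half to be $S=\{u:\|u\|_2\le1,\ u_1\ge0\}$. Put $s=1/(d+1)$ and
\[
F(u)=\bigl(u_1-s(1-u_1),\ u_2,\ \ldots,\ u_d\bigr),\qquad \det F=1+s .
\]
For $u\in S$ we have $0\le u_1\le1$, so the new first coordinate lies between $-s$ and $u_1$, and its square is at most $u_1^2+s^2$. Thus $F$ sends $S$ into the ball of radius $\sqrt{1+s^2}$. By \eqref{eq:min} and the bounds $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$,
\begin{equation}\label{eq:step}
\log\frac{\vol(\Theta_t)}{\vol(\Theta_{t+1})}
\ \ge\ \log(1+s)-\frac d2\log(1+s^2)
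\ \ge\ s-\frac{(d+1)s^2}{2}
\ =\ \frac1{2(d+1)} .
\end{equation}

\emph{A small copy of $\Theta_0$ is never cut.} In the original coordinates, put
\[
G(\theta)=\trueR+\tfrac\epsilon4(\theta-\trueR),\qquad\det G=(\epsilon/4)^d .
\]
Every $\theta\in G(\Theta_0)$ lies in $\Theta_0\subseteq\Theta_1$ by convexity, and satisfies $\|\theta-\trueR\|_\infty\le\epsilon/2$. The greedy choice of $a_t$ gives $(c_t+R_t)^\top v_t\le0$, so at a mistake
\[
(\theta-c_t)^\top v_t\ \ge\ (\theta+R_t)^\top v_t\ =\ l_t+(\theta-\trueR)^\top v_t\ \ge\ l_t-\epsilon\ >\ 0 .
\]
Thus $G$ sends $\Theta_0$ into every $\Theta_t$. If the first $T$ rounds contain $M$ mistakes, then summing \eqref{eq:step} and applying \eqref{eq:min} to $G$ gives
\[
\frac{M}{2(d+1)}\ \le\ \log\frac{\vol(\Theta_1)}{\vol(\Theta_{T+1})}\ \le\ d\log\frac4\epsilon . \qedhere
\]
\end{proof}

\paragraph{On what has been removed}
The outline, a volume that must fall and cannot fall far, is that of the original proof. The savings are inside its two halves.

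Inequality~\eqref{eq:step} is the lemma that \citet{amin2017} quote, with the same constant. Its standard proofs \citep[e.g.,][]{gls1988, bubeck2015}, including the simplified one of \citet{saxena2017}, first guess or solve for the ellipsoid with center $(\frac1{d+1},0,\ldots,0)$ and semi-axes $\frac d{d+1}$ and $\frac{d}{\sqrt{d^2-1}}$. In its most compact form, the check that this ellipsoid covers the half-ball is the identity
\[
\frac{(d+1)^2}{d^2}\Bigl(u_1-\frac1{d+1}\Bigr)^2+\frac{d^2-1}{d^2}\sum_{i\ge2}u_i^2
=\frac{d^2-1}{d^2}\|u\|_2^2+\frac1{d^2}-\frac{2(d+1)}{d^2}\,u_1(1-u_1),
\]
and the formula for the axes leaves $d=1$ to be treated separately. In our proof, the construction, the identity and the special case are all replaced by the remark that one number lies between $-s$ and $u_1$. That remark holds for every $s>0$ and does not involve $d$. The value $s=1/(d+1)$ is needed only at the end, to maximize $s-(d+1)s^2/2$.

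For the other half, the original proof puts a ball around $\Theta_0$, intersects a small cube with $\Theta_0$, considers the worst position of $\trueR$, and inscribes a ball in what remains. A second use of \eqref{eq:min} replaces these steps. The passage between cubes and balls is also the source of the $\sqrt d$ in the original bound $2d(d+1)\log(4\sqrt d/\epsilon)$, so this factor disappears with it.

\section{Working without ellipsoids}\label{sec:vote}

Theorem~\ref{thm:main} is now proved, and this section is independent of it. If one asks only that \emph{some} agent make few mistakes, counting is enough. The rule below is a one-scale, unweighted version of the tolerant vote of \citet{dewasurendra2026}. His weights and multiple scales can be dropped here because $\epsilon$ is fixed and the agent is told when it errs.

Cut $[-1,1]^d$ into $\lceil4/\epsilon\rceil^d$ equal cubes and call their centers \emph{voters}. In round $t$, a voter $\theta$ \emph{approves} action $a$ if $(\theta+R_t)^\top(x_t^b-x_t^a)\le\epsilon/2$ for all $b\in\Abdt$. The agent plays an action approved by the largest number of remaining voters. After a mistake, it keeps only the voters that approve $a_t^\star$ and do not approve $a_t$.

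\begin{proposition}\label{prop:vote}
On every sequence of tasks, this agent makes at most $d\log_2\lceil4/\epsilon\rceil$ mistakes.
\end{proposition}

\begin{proof}
Consider a mistake with $n$ remaining voters, $k$ of whom approve $a_t$. At most $k$ approve $a_t^\star$, and exactly $n-k$ do not approve $a_t$. Hence at most $\min(k,n-k)\le n/2$ are kept.

Some initial voter $\theta$ has $\|\theta-\trueR\|_\infty\le\epsilon/4$, so it misjudges the difference in value between any two actions by at most $\epsilon/2$. At every mistake it therefore approves $a_t^\star$ and does not approve $a_t$, and it is never removed. After $M$ mistakes, $1\le2^{-M}\lceil4/\epsilon\rceil^d$.
\end{proof}

This has the order of the $\Omega(d\log(1/\epsilon))$ lower bound of \citet[Theorem~3]{amin2017}, at the price of exponentially many voters. The rate is not new: it also follows by cutting through centers of gravity and invoking the inequality of \citet{grunbaum1960}.

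\section{Related work \& Conclusions}

The model, Algorithm~\ref{alg:ellipsoid}, and the observation that a mistake yields a cut with margin $\epsilon$ are due to \citet{amin2017}. The ellipsoid method goes back to \citet{yudin1976} and \citet{shor1977}. Viewing its update as a dilation of space along the cut direction is Shor's idea, and our map $F$ is such a dilation. \citet{stetsyuk2003} used dilations to cover the half-ball by an ellipsoid that is only approximately minimal; this is the closest antecedent we know for our first step. The estimate $\|F(u)\|_2^2\le\|u\|_2^2+s^2$ is the one used in the perceptron convergence proof of \citet{novikoff1962}, here with a step size that depends on the point. Perceptron steps and rank-one stretches were combined for linear programming by \citet{dunagan2008}. Contracting the initial body toward the target, as $G$ does, is a standard device in the analysis of cutting-plane methods \citep[see][Section~2.1]{bubeck2015}. Our contribution is the short argument assembled from these ideas, in particular the one-line containment for $F$, which loses nothing in the classical constant $1/(2(d+1))$.

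Closely related protocols are now studied under the names contextual recommendation and online inverse linear optimization. Regret bounds for them have been proved with centers of gravity \citep{gollapudi2021}, a second-order perceptron \citep{sakaue2026}, and a variable-metric method with a trace potential \citep{cai2026}; \citet{gupta2026} reach the optimal regret in polynomial time. These works analyze algorithms other than Algorithm~\ref{alg:ellipsoid}. Weighted voting over a finite class of rewards was used to learn from demonstrations by \citet{joshi2025}, and extended to covers of infinite classes by \citet{dewasurendra2026}. Proposition~\ref{prop:vote} reduces their idea to the halving argument \citep[see][]{littlestone1988}.

The explicit formula for the ellipsoid update remains the way to run Algorithm~\ref{alg:ellipsoid}. For bounding its mistakes, the minimality in its definition suffices.

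\begin{thebibliography}{99}
\small

\bibitem[Amin et~al.(2017)]{amin2017}
K.~Amin, N.~Jiang, and S.~Singh. Repeated inverse reinforcement learning. In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1705.05427.

\bibitem[Bubeck(2015)]{bubeck2015}
S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8, 2015. arXiv:1405.4980.

\bibitem[Cai et~al.(2026)]{cai2026}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

\bibitem[Dewasurendra(2026)]{dewasurendra2026}
P.~Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

\bibitem[Dunagan and Vempala(2008)]{dunagan2008}
J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Mathematical Programming}, 114, 2008.

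\bibitem[Gollapudi et~al.(2021)]{gollapudi2021}
S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.04819.

\bibitem[Gr\"otschel et~al.(1988)]{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Gr\"unbaum(1960)]{grunbaum1960}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.

\bibitem[Gupta et~al.(2026)]{gupta2026}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem[Joshi et~al.(2025)]{joshi2025}
N.~Joshi, G.~Li, S.~Bhandari, S.~P. Kasiviswanathan, C.~Ma, and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

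\bibitem[Littlestone(1988)]{littlestone1988}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Sakaue(2026)]{sakaue2026}
S.~Sakaue. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826, 2026.

\bibitem[Saxena(2017)]{saxena2017}
S.~Saxena. Ellipsoid method for linear programming made simple. arXiv:1712.04637, 2017.

\bibitem[Shor(1977)]{shor1977}
N.~Z. Shor. Cut-off method with space extension in convex programming problems. \emph{Cybernetics}, 13, 1977.

\bibitem[Stetsyuk(2003)]{stetsyuk2003}
P.~I. Stetsyuk. An approximate method of ellipsoids. \emph{Cybernetics and Systems Analysis}, 39, 2003.

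\bibitem[Yudin and Nemirovski(1976)]{yudin1976}
D.~B. Yudin and A.~S. Nemirovski. Informational complexity and efficient methods for the solution of convex extremal problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.

\end{thebibliography}

\end{document}
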